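\documentclass[smallcondensed]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\HH}{\mathbb H}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{A Half-Plane Approach to the M-Tensor Complementarity Problem and Its Optimal Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how cheaply the least solution of the M-tensor complementarity problem can be computed from lower dimensional linear equations. We show that, in the variables $x_i^{m-1}$, the inverse of a strong M-tensor maps complex half-planes into themselves. Consequently, each lower dimensional subproblem is a moment problem whose moments come from one fixed matrix, and it can be solved at a rate of conjugate gradient type without any symmetry. We then improve the method so that it needs no feasible point and applies to every feasible problem with a Z-tensor. The improved method increases monotonically from zero. For fixed order it takes $(\nu+1)N^{1+o(1)}$ operations, up to a polynomial in the number of digits required, where $N$ is the size of the sparse tensor and $\nu$ is the number of entries of the right hand side below the tolerance. Finally, we prove under the Strong Exponential Time Hypothesis that this bound is optimal for every polynomial growth rate of $\nu$, already for strictly diagonally dominant tensors of order three.
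\keywords{M-tensor complementarity problem \and lower dimensional linear equation \and Stieltjes transform \and monotone convergence \and complexity}
\subclass{15A69 \and 65H10 \and 68Q17 \and 90C33}
\end{abstract}

\section{Introduction}

Given a real tensor $\cal A$ of order $m$ and dimension $n$ and a vector $b\in\mathbb R^n$, the tensor complementarity problem (TCP) asks for an $x\in\mathbb R^n$ with
\begin{equation}\label{tcp}
x\ge 0,\qquad F(x)={\cal A}x^{m-1}-b\ge 0,\qquad x^TF(x)=0.
\end{equation}
It contains the linear complementarity problem as the case $m=2$, and it models multi-person games \cite{HQ17}. Its solution methods are surveyed in \cite{HQ19}. If $\cal A$ is a Z-tensor and the problem is feasible, then there is a least solution $x^*$, which is also a sparsest one \cite{LQX,Tamir}. We call such a problem a Z-TCP, and an M-TCP if $\cal A$ is a strong M-tensor.

Our subject is the cost of computing $x^*$. For Z-matrices, Chandrasekaran \cite{Chandra} enlarges an index set step by step and solves one linear system on each set. Tamir \cite{Tamir} extended this scheme to Z-functions, and Xie, Li and Xu \cite{XLX} developed it for Z-tensors, where the subproblems are lower dimensional tensor equations. A related scheme is max-strategy iteration \cite{GS}. For the tensor equations there are two kinds of methods. Newton and homotopy methods \cite{Han,LXG} use a new matrix at every step. Splitting methods \cite{DW,Guo,LGW} keep one matrix, but their linear rate can be arbitrarily close to one.

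Building on \cite{GL}, Li, Chen and Guan \cite{LCG} gave a method for the M-TCP that starts from zero, converges monotonically, and solves only lower dimensional linear systems. Its matrix changes only when the index set does. They also added a correction intended to bring the method closer to Newton's method. No rate or complexity bound is given there, and two questions remain. How fast can a method be if its matrix is fixed on each index set? Must one really pay for the index sets one after another, or could a different method avoid this cost?

We approach both questions through a structural property: in the variables $x_i^{m-1}$, the inverse of a strong M-tensor preserves not only the positive axis but every open half-plane through the origin that contains it (Theorem \ref{th:half}). Our results are as follows.

\begin{itemize}
\item On each index set, the reciprocals of the unknowns are Stieltjes integrals whose moments are generated by one matrix. After $2j-1$ solves with this matrix, the relative error is at most $4\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2j}$, for a condition number $\kappa$ of the right hand side (Theorems \ref{th:stieltjes}--\ref{th:alg1}). If $b>0$ and $\cal A$ has equal positive row sums, then $\kappa\le\max_i b_i/\min_i b_i$, whatever the order, the dimension and the distance of $\cal A$ from singularity.
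\item If the matrix may change logarithmically many times on each index set, then every feasible Z-TCP is solved monotonically from zero, at almost linear cost per index set (Theorem \ref{th:alg2}).
\item The factor coming from the index sets cannot be removed by any algorithm, unless the Strong Exponential Time Hypothesis (SETH) fails (Theorem \ref{th:lower}). For third order tensors of size $N$, with at most $N^a$ entries of $b$ below the tolerance, the optimal exponent of $N$ is exactly $1+a$, for every $a\in(0,1]$.
\end{itemize}

Several of our tools come from elsewhere. Half-plane properties of the geometric mean belong to the theory of operator means \cite{KA,LS}, and fixed points in a half-plane lead to Stieltjes transforms in random matrix theory \cite{AEK}. Computing a power series from one factorization and summing it by Pad\'e approximants is the idea of the methods in \cite{CDP,Trias}. The link between moments and conjugate gradients is classical \cite{GM}. Path following with a constant reduction factor has been used for M-matrices in \cite{AJSS,LST}, and we use the linear solver of \cite{AJSS} as a black box.

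The paper is arranged as follows. Section \ref{sec:half} proves the half-plane property and the moment representation. Section \ref{sec:method} turns them into a method for the M-TCP. Section \ref{sec:improve} improves that method and bounds its complexity. Section \ref{sec:lower} proves the matching lower bound.

We close the introduction with notation. We write $[n]=\{1,\ldots,n\}$, $e$ for a vector of ones and $E$ for an identity matrix. Products, quotients, absolute values and inequalities of vectors are componentwise, and $x^{[\alpha]}=(x_1^\alpha,\ldots,x_n^\alpha)^T$. For $I\subseteq[n]$, $x_I$ is a subvector and ${\cal A}_I$ is a principal subtensor. The number of nonzero entries of $x$ is $\|x\|_0$. The coefficient of $t^j$ in a power series $\chi$ is $[\chi]_j$. The size $N$ of the problem is $n$ plus the number of nonzero entries of $\cal A$. An operation is an arithmetic operation, a comparison or an $(m-1)$th root of real numbers.

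\section{A Half-Plane Property of M-Tensors}\label{sec:half}

We begin with the concepts that we need \cite{DQW}.

\begin{definition}
For ${\cal A}=(a_{i_1\ldots i_m})$, the vector ${\cal A}x^{m-1}$ has the entries
\[
\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad i\in[n].
\]
We call $\cal A$ a Z-tensor if ${\cal A}=s{\cal I}-{\cal B}$, where $\cal I$ is the identity tensor, $s>0$ and ${\cal B}\ge0$. It is an M-tensor if $s$ is at least the spectral radius of $\cal B$, and a strong M-tensor if $s$ is larger than it.
\end{definition}

Throughout, $\cal A$ is a Z-tensor. After dividing $\cal A$ and $b$ by $s$, we may assume ${\cal A}={\cal I}-{\cal B}$. Put
\[
d=m-1,\qquad y=x^{[d]},\qquad B(y)={\cal B}\big(y^{[1/d]}\big)^{m-1},\qquad g(y)=y-B(y),
\]
so that $F(x)=g(y)-b$. Each $B_i$ is a nonnegative combination of geometric means. Hence $B$ is nondecreasing, concave and homogeneous of degree one on $\mathbb R^n_+$, and $g$ is convex.

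We use two known facts. First, $\cal A$ is a strong M-tensor if and only if $g(v)>0$ for some $v>0$ \cite{DQW}. Second, if the feasible set $\{y\ge0\mid g(y)\ge b\}$ is not empty, then it has a least element $y^*$, and $x^*=(y^*)^{[1/d]}$ solves (\ref{tcp}) \cite{LQX,Tamir}.

\begin{lemma}\label{lem:compare}
Let $p,p',w\ge0$, where $p$ and $p'$ vanish outside $I$. If
\[
p\le w,\qquad g_I(p)<g_I(w),\qquad g_I(p')\le g_I(w),
\]
then $p'\le w$.
\end{lemma}
{\bf Proof}
Let $\theta\in[0,1]$ be the largest number with $p_\theta=(1-\theta)p+\theta p'\le w$. If $\theta<1$, then $(p_\theta)_i=w_i$ for some $i$ with $p'_i>p_i$, and this $i$ belongs to $I$. The monotonicity of $B$ gives $g_i(p_\theta)\ge g_i(w)$, while the convexity of $g$ gives $g_i(p_\theta)<g_i(w)$. Hence $\theta=1$. \qed

For $|\varphi|<\pi/2$, let
\[
\HH_\varphi=\{\zeta\in\mathbb C\mid \re(\exp(-\ii\varphi)\zeta)>0\}.
\]
Taking the principal root of each variable, we regard $B$ and $g$ as holomorphic maps on $(\mathbb C\setminus(-\infty,0])^n$. This set contains every $\HH_\varphi^n$.

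\begin{lemma}\label{lem:mean}
If $p\ge0$ and $z\in\HH_\varphi^n$, then $\re\big(\exp(-\ii\varphi)(B(p+z)-B(p))\big)\ge0$.
\end{lemma}
{\bf Proof}
It suffices to treat one monomial $\prod_{l=2}^m y_{i_l}^{1/d}$ at $y=p+z$. Write $y_{i_l}=\rho_l\exp(\ii(\varphi+\theta_l))$ with $|\theta_l|<\pi/2$. Then $\rho_l\cos\theta_l\ge p_{i_l}\cos\varphi$. Since $\log\cos$ is concave,
\[
\re\Big(\exp(-\ii\varphi)\prod_l y_{i_l}^{1/d}\Big)
=\cos\Big(\frac1d\sum_l\theta_l\Big)\prod_l\rho_l^{1/d}
\ge\prod_l(\rho_l\cos\theta_l)^{1/d}\ge\cos\varphi\prod_l p_{i_l}^{1/d}.
\]
This is the claim. \qed

The next lemma is a form of Vitali's theorem.

\begin{lemma}\label{lem:vitali}
Suppose that a sequence of holomorphic self-maps of $\HH_\varphi^n$ converges to a positive vector at every positive real point. Then it converges on $\HH_\varphi^n$ to a holomorphic self-map.
\end{lemma}
{\bf Proof}
Compose each component with a M\"obius map of $\HH_\varphi$ onto the unit disc. By Montel's theorem, every subsequence has a locally uniformly convergent subsequence. All limits agree on the positive orthant, and hence everywhere. So the whole sequence converges. The limit has modulus less than one at the positive points, and therefore everywhere by the maximum principle. \qed

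\begin{theorem}\label{th:half}
Let $\cal A$ be a strong M-tensor and $p\ge0$. For every $u>0$, the equation
\begin{equation}\label{shifted}
g(p+z)=g(p)+u
\end{equation}
has a unique solution $z=Z(u)\ge0$, and $p+Z(u)$ is the largest nonnegative solution of $g(y)=g(p)+u$. The map $Z$ extends to a holomorphic solution of (\ref{shifted}) on $\bigcup_{|\varphi|<\pi/2}\HH_\varphi^n$, and
\[
Z(\HH_\varphi^n)\subseteq\HH_\varphi^n\qquad\mbox{for all }|\varphi|<\pi/2.
\]
\end{theorem}
{\bf Proof}
Let $Z_0(u)=u$ and $Z_{j+1}(u)=u+B(p+Z_j(u))-B(p)$. By Lemma \ref{lem:mean}, each $Z_j$ is a holomorphic self-map of every $\HH_\varphi^n$.

Let $u>0$ be real. Then $\{Z_j(u)\}$ is nondecreasing. By homogeneity, there is a $v$ with $v\ge p+u$ and $g(v)\ge g(p)+u$. Induction gives
\[
p+Z_{j+1}(u)=g(p)+u+B(p+Z_j(u))\le g(v)+B(v)=v.
\]
So $Z_j(u)$ converges to a positive solution of (\ref{shifted}). If $z\ge0$ is any solution, then Lemma \ref{lem:compare} with $w=p+z$ and $I=[n]$ shows that $p+z$ is the largest nonnegative solution of $g(y)=g(p)+u$. In particular, $z$ is unique. The remaining statements follow from Lemma \ref{lem:vitali} by passing to the limit in the recursion. \qed

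For the rest of this section, fix $v>0$ with $c=g(v)>0$, and let
\[
J=g'(v).
\]
This is a Z-matrix, and $Jv=c>0$ by Euler's identity. So it is a nonsingular M-matrix. For $v=e$, it is obtained by sharing each entry $a_{ii_2\ldots i_m}$ equally among the columns $i_2,\ldots,i_m$ of row $i$. By contrast, the majorization matrix $(a_{ij\ldots j})$ used in \cite{LCG} discards the mixed entries.

Near $t=0$, the equation $g(W(t))=c+tb$ has a holomorphic solution $W(t)=\sum_{j\ge0}W_jt^j$ with $W_0=v$. All its coefficients come from the one matrix $J$:
\begin{equation}\label{series}
JW_1=b,\qquad JW_j=-\big[g(W_0+\cdots+W_{j-1}t^{j-1})\big]_j,\quad j\ge2.
\end{equation}
The $j$th right hand side costs $O(mNj^2)$ operations in truncated power series arithmetic. Define
\begin{equation}\label{ends}
L=\max_i\frac{b_i}{c_i},\qquad \ell=\sup\{\ell'\mid g(p)\le b-\ell'c\ \mbox{ for some }p\ge0\}.
\end{equation}
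The choice $p=0$ shows that $\ell\ge\min_i b_i/c_i$.

\begin{theorem}\label{th:stieltjes}
Let $\cal A$ be a strong M-tensor and $b\in\mathbb R^n$. Then $\ell\le L$. For $s>-\ell$, the equation $g(y)=b+sc$ has a largest nonnegative solution $Y(s)$, and there are probability measures $\mu_1,\ldots,\mu_n$ on $[\ell,L]$ such that
\begin{equation}\label{stieltjes}
\frac{v_i}{Y_i(s)}=\int\frac{\mathrm d\mu_i(\lambda)}{s+\lambda}.
\end{equation}
Their moments $\mu_{ij}=\int\lambda^j\,\mathrm d\mu_i$ are given by
\begin{equation}\label{moments}
\mu_{ij}=(-1)^j\,[v_i/W_i(t)]_j .
\end{equation}
\end{theorem}
{\bf Proof}
Take $p\ge0$ and a real $\ell'$ with $u_0=b-\ell'c-g(p)\ge0$. By Theorem \ref{th:half},
\[
Y(s)=p+Z\big(u_0+(s+\ell')c\big),\qquad s>-\ell'.
\]
The right hand side is holomorphic on $\mathbb C\setminus(-\infty,-\ell']$, and it lies in $\HH_\varphi^n$ whenever $s+\ell'\in\HH_\varphi$. So no $Y_i$ vanishes. If $\im s>0$, we may let $\varphi$ tend to $\pi/2$, which gives $\im Y(s)\ge0$.

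For large real $s$ we have $b+sc>0$. The nonnegative solution is then unique, by Theorem \ref{th:half} with $p=0$, so homogeneity gives
\begin{equation}\label{infinity}
Y(s)=sW(1/s).
\end{equation}
By analytic continuation, (\ref{infinity}) also holds for all nonreal $s$ of large modulus.

Now apply the same argument to $-b$, with $p=0$ and $\ell'=-L$. It gives a map $\tilde Y$ that is holomorphic on $\mathbb C\setminus(-\infty,L]$, positive on $(L,\infty)$, and equal to $sW(-1/s)$ for nonreal $s$ of large modulus. Hence $Y(s)=-\tilde Y(-s)$ for all nonreal $s$.

The function $h=v_i/Y_i$ is therefore holomorphic in the upper half-plane, with $\im h\le0$ and $sh(s)\to1$ at infinity. By Nevanlinna's theorem \cite{Akh}, $h(s)=\int\mathrm d\mu_i(\lambda)/(s+\lambda)$ for a unique probability measure $\mu_i$ on $\mathbb R$. Since $h$ extends analytically with real values across $(-\infty,-L)$ and $(-\ell',\infty)$, the Stieltjes inversion formula shows that $\mu_i$ is supported on $[\ell',L]$. By (\ref{infinity}), $\mu_i$ does not depend on $p$ or $\ell'$, so we may let $\ell'$ increase to $\ell$. Finally, (\ref{infinity}) gives $v_i/W_i(t)=\int\mathrm d\mu_i(\lambda)/(1+t\lambda)$, which is (\ref{moments}). \qed

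\section{A Lower Dimensional Moment Approach to M-TCP}\label{sec:method}

We first treat a single equation $g(y)=b$. By (\ref{ends}), $\ell>0$ holds exactly when $F(x)<0$ for some $x\ge0$. This strict inequality is what the method of \cite{LCG} maintains on its index set. Here it keeps the measures $\mu_i$ away from the origin.

Suppose that $\ell>0$. For $j\ge1$, define the vector $\hat y^{\,j}$ by
\begin{equation}\label{gauss}
\frac{v_i}{\hat y^{\,j}_i}=\max_{\deg P<j}\int\big(2P(\lambda)-\lambda P(\lambda)^2\big)\,\mathrm d\mu_i(\lambda),
\end{equation}
where $P$ runs over real polynomials. The maximum equals $\sum_{k<j}\mu_{ik}\pi_k$, where $\pi$ is any solution of the small Hankel system $\sum_{l<j}\mu_{i,k+l+1}\pi_l=\mu_{ik}$, $0\le k<j$. It is the Gauss quadrature value of (\ref{stieltjes}) at $s=0$. By (\ref{series}) and (\ref{moments}), computing $\hat y^{\,j}$ takes $2j-1$ solves with $J$ and no knowledge of $\ell$.

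\begin{theorem}\label{th:rate}
Let $\cal A$ be a strong M-tensor and $\ell>0$. Let $\bar y$ be the largest nonnegative solution of $g(y)=b$, and put $\kappa=L/\ell$. Then $\hat y^{\,1}\ge\hat y^{\,2}\ge\cdots$ and
\[
(1-4\tau^{2j})\,\hat y^{\,j}\le\bar y\le\hat y^{\,j},\qquad \tau=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
\end{theorem}
{\bf Proof}
The maximum in (\ref{gauss}) is positive and nondecreasing in $j$. By (\ref{stieltjes}) with $s=0$,
\[
\frac{v_i}{\bar y_i}-\frac{v_i}{\hat y^{\,j}_i}=\min_{\deg P<j}\int\frac{(1-\lambda P(\lambda))^2}{\lambda}\,\mathrm d\mu_i(\lambda)\ge0.
\]
Choose $1-\lambda P(\lambda)$ to be the Chebyshev polynomial of degree $j$ for $[\ell,L]$, normalized to equal one at zero. Its modulus on $[\ell,L]$ is at most $2\tau^j$. (If $\ell=L$, take $P=1/L$.) So the minimum is at most $4\tau^{2j}v_i/\bar y_i$. \qed

\noindent{\bf Remark 1.}
Consider
\[
F_i(x)=x_i^2-(1-\gamma)x_1x_2-b_i,\qquad i=1,2,
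\]
with $0<\gamma<1$ and $e\le b\le2e$. The solution satisfies $\bar y\ge e/\gamma$. The majorization matrix is $E$, and both algorithms of \cite{LCG} satisfy $y^{(k+1)}\le B(y^{(k)})+b$ for all admissible parameters. Starting from zero, they need at least $1/(4\gamma)$ steps to reach $\bar y/2$. Theorem \ref{th:rate} with $v=e$ gives $\kappa\le2$ and $\tau<0.172$ for every $\gamma$.

\noindent{\bf Remark 2.}
The interval in Theorem \ref{th:stieltjes} cannot be shortened. For $g(y)=(y_1-\frac12\sqrt{y_2y_3},\,y_2,\,y_3)^T$, $v=e$ and $b=(\ell/2,\ell,L)^T$, we get $2Y_1(s)=s+\ell+\sqrt{(s+\ell)(s+L)}$. The support of $\mu_1$ is then all of $[\ell,L]$.

\medskip
We now return to the TCP. Its least solution can be discontinuous in $b$, so we measure accuracy by the backward error.

\begin{definition}
A vector $x$ is an $\varepsilon$-least solution of (\ref{tcp}) if it is the exact least solution for some right hand side $b'$ with $b-\varepsilon e\le b'\le b$.
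\end{definition}

Such an $x$ satisfies $0\le x\le x^*$ and $\|\min\{F(x),x\}\|_\infty\le\varepsilon$. It tends to $x^*$ as $\varepsilon\to0$, because every limit point is feasible.

The method below uses the index sets of \cite{LCG} with a decreasing safety margin.

\medskip
\noindent{\bf Algorithm 1. (A Lower Dimensional Moment Approach)}
\begin{itemize}
\item[] {\bf Initial.} Given $\varepsilon>0$ and $v>0$ with $g(v)>0$. Put $\varepsilon_k=\varepsilon/(k+1)$, $y^{(0)}=0$, $I_{-1}=\emptyset$ and $k:=0$.
\item[] {\bf Step 1.} Let $I_k=\{i\mid g_i(y^{(k)})\le b_i-\varepsilon_k\}$. If $I_k=I_{k-1}$, return $(y^{(k)})^{[1/d]}$. Otherwise put $I=I_k$ and $\tilde b=b_I-\frac12(\varepsilon_k+\varepsilon_{k+1})e$.
\item[] {\bf Step 2.} Compute $\hat y^{\,1},\hat y^{\,2},\ldots$ for the data ${\cal A}_I$, $v_I$, $\tilde b$, and extend them by zeros. Let $y^{(k+1)}$ be the first one with
\begin{equation}\label{band}
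b_I-\varepsilon_ke<g_I(y^{(k+1)})<b_I-\varepsilon_{k+1}e.
\end{equation}
Put $k:=k+1$ and go to Step 1.
\end{itemize}

Let
\[
R=\|y^*\|_\infty,\qquad \nu=|\{i\mid b_i<\varepsilon\}|.
\]
The following proposition does not depend on how Step 2 is carried out.

\begin{proposition}\label{prop:outer}
Let the Z-TCP be feasible. Suppose that each $y^{(k+1)}$ is nonnegative, vanishes outside $I_k$ and satisfies (\ref{band}). Then $I_k\subseteq I_{k+1}$ and $y^{(k)}\le y^*$. The method stops at an index $k=r\le\min\{\|x^*\|_0,\nu+1\}$ with an $\varepsilon$-least solution.
\end{proposition}
{\bf Proof}
The inclusion follows from (\ref{band}). So both $y^{(k)}$ and $y^{(k+1)}$ vanish outside $I_k$. Lemma \ref{lem:compare} with $p=y^{(k)}$, $p'=y^{(k+1)}$ and $w=y^*$ gives $y^{(k)}\le y^*$ by induction. If $y_i^*=0$, then $g_i(y^{(k)})\ge g_i(y^*)\ge b_i$, so $i\notin I_k$. Since $|I_0|=n-\nu$ and the sets grow strictly until the method stops, the bound on $r$ follows.

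If $r=0$, then zero is the least solution for $b'=\min\{b,0\}$. Let $r\ge1$ and put $b'=\min\{b,g(y^{(r)})\}$. By (\ref{band}) and $I_r=I_{r-1}$,
\[
b-\varepsilon_{r-1}e<b'\le b,\qquad g_{I_{r-1}}(y^{(r)})=b'_{I_{r-1}}.
\]
The point $y^{(r)}$ is feasible for $b'$. Let $w$ be any feasible point for $b'$. For all $k\le r-1$ we have
\[
g_{I_k}(y^{(k)})<b'_{I_k}\le g_{I_k}(w),\qquad g_{I_k}(y^{(k+1)})\le b'_{I_k}\le g_{I_k}(w).
\]
Lemma \ref{lem:compare} gives $y^{(r)}\le w$ by induction. So $y^{(r)}$ is the least feasible point for $b'$. \qed

From now on we assume $r\ge1$, which implies $R\ge\varepsilon$, and we put
\[
\Lambda=\ln(16r^2R/\varepsilon).
\]
Apart from the term $\ln(16r^2)$, this is proportional to the number of digits needed to write $y^*$ with absolute accuracy $\varepsilon$.

To analyse Step 2, fix $k<r$. Write $B^I$ and $g^I$ for the maps associated with ${\cal A}_I$, and let
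\[
p=y^{(k)}_I,\qquad \beta=\frac{\varepsilon_k-\varepsilon_{k+1}}2\ge\frac{\varepsilon}{4r^2},\qquad T(z)=B^I(p+z)+\tilde b-p.
\]
Then $T(z)-z=\tilde b-g^I(p+z)$. So $p+z$ satisfies (\ref{band}) if and only if $|T(z)-z|<\beta e$. The map $T$ is nondecreasing and concave, and $T(0)\ge\beta e$. Hence
\begin{equation}\label{T1}
T(\lambda z)\le\lambda T(z)\quad(\lambda\ge1),\qquad T'(z)z\le T(z)\quad(z>0).
\end{equation}
Lemma \ref{lem:compare} and the inequality $B(y^*)+b\le y^*$ give
\begin{equation}\label{T2}
0\le z\le T(z)\quad\Longrightarrow\quad p+z\le y_I^*\quad\mbox{and}\quad T(z)\le Re.
\end{equation}

\begin{theorem}\label{th:alg1}
Let $\cal A$ be a strong M-tensor. Then Algorithm 1 is well defined, its iterates satisfy $0\le y^{(k)}\le y^{(k+1)}\le y^*$, and it returns an $\varepsilon$-least solution. On the index set $I=I_k$ it needs at most $1+\sqrt{\kappa_k}\,\Lambda$ solves, all with the matrix $(g^I)'(v_I)$. Here $\kappa_k$ is the ratio $L/\ell$ for the data ${\cal A}_I$, $v_I$, $\tilde b$.
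\end{theorem}
{\bf Proof}
We have $g^I(v_I)\ge g_I(v)>0$ and $g^I(p)<\tilde b$, so Theorem \ref{th:rate} applies. By Theorem \ref{th:half}, the largest solution of $g^I(y)=\tilde b$ is $p+\bar z$ with $\bar z=T(\bar z)\ge\beta e$. By (\ref{T2}), $p+\bar z\le Re$. Put $\hat z=\hat y^{\,j}-p$. Then $\hat z\ge\bar z$, which gives the monotonicity.

Since $\tau\le\exp(-2/\sqrt{\kappa_k})$, the choice $j=\lceil\frac12\sqrt{\kappa_k}\ln(4R/\beta)\rceil$ gives $\eta=4\tau^{2j}\le\beta^2/(4R^2)$. Then
\[
\hat z-\bar z\le2\eta Re\le(2\eta R/\beta)\bar z.
\]
By (\ref{T1}), both $\hat z$ and $T(\hat z)$ lie between $\bar z$ and $(1+2\eta R/\beta)\bar z$. They differ by at most $2\eta R^2/\beta<\beta$ in each component. So (\ref{band}) is reached within $2j-1\le1+\sqrt{\kappa_k}\,\Lambda$ solves. Proposition \ref{prop:outer} gives the rest. \qed

\section{An Improvement}\label{sec:improve}

Algorithm 1 needs the vector $v$, and $\kappa_k$ may be large. We now remove both drawbacks by allowing a logarithmic number of matrices on each index set. We assume only that the Z-TCP is feasible.

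We keep the notation $I,p,\beta,T$ and write the equation $z=T(z)$ as $\Psi(z)=0$, where
\[
\Psi(z)=\frac1z-\frac1{T(z)}.
\]
The idea is to drive $\Psi$ to zero geometrically from the positive side, by means of a truncated Taylor series of its inverse. This inverse again preserves a half-plane. We write $\HH=\HH_0^{|I|}$.

\begin{lemma}\label{lem:inverse}
There is a holomorphic map $Q:\HH\to\HH$ with $\Psi(Q(q))=q$. On positive real vectors, $Q$ is positive and nonincreasing. If $z>0$ and $\Psi(z)>0$, then $z=Q(\Psi(z))$.
\end{lemma}
{\bf Proof}
Let $Q_0=0$ and $Q_{j+1}(q)=1/\big(q+1/T(Q_j(q))\big)$. By Lemma \ref{lem:mean} and $T(0)>0$, the map $T$ sends $\HH$ into itself. Hence so does each $Q_j$ with $j\ge1$. For real $q>0$, the sequence $\{Q_j(q)\}$ is nondecreasing and bounded by $1/q$, and each term is nonincreasing in $q$. Lemma \ref{lem:vitali} gives the limit $Q$.

It remains to prove that $\Psi(z)=q>0$ has only one positive solution. Suppose that $z$ and $z'$ are positive solutions and $\lambda=\max_i z_i'/z_i>1$. By (\ref{T1}), $T(z')\le\lambda T(z)$. Therefore
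\[
\frac1{z'}=q+\frac1{T(z')}>\frac1\lambda\Big(q+\frac1{T(z)}\Big)=\frac1{\lambda z},
\]
which contradicts the choice of $\lambda$. So $z'\le z$, and by symmetry $z'=z$. \qed

\noindent{\bf Algorithm 2. (A Lower Dimensional Power Series Approach)}
\begin{itemize}
\item[] {\bf Initial and Step 1.} As in Algorithm 1, but without $v$.
\item[] {\bf Step 2.} Put $z^{(0)}=\beta e/2$ and $j:=0$.
\item[] {\bf Step 3.} If $T(z^{(j)})-z^{(j)}<\beta e$, let $y^{(k+1)}$ be $p+z^{(j)}$ extended by zeros, put $k:=k+1$ and go to Step 1.
\item[] {\bf Step 4.} Put $z_0=z^{(j)}$, $q=\Psi(z_0)$, $h=j+7$, $q_1=-q/2$ and $q_l=0$ for $l\ge2$. For $l=1,\ldots,h$, solve the linear system
\begin{equation}\label{linear}
\Psi'(z_0)z_l=q_l-\big[\Psi(z_0+\cdots+z_{l-1}t^{l-1})\big]_l+\xi_l
\end{equation}
for the vector $z_l$, allowing any residual $\xi_l$ with $|\xi_l|\le q/(10h)$. Put $z^{(j+1)}=\sum_{l=0}^h2^{-l}z_l$ and $j:=j+1$. Go to Step 3.
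\end{itemize}

\begin{proposition}\label{prop:inner}
The inner iterates of Algorithm 2 are well defined and satisfy
\begin{equation}\label{contract}
z^{(j+1)}\ge z^{(j)},\qquad 0<0.6\,\Psi(z^{(j)})\le\Psi(z^{(j+1)})\le0.9\,\Psi(z^{(j)}).
\end{equation}
After at most $19\ln(2R/\beta)$ of them, Step 3 produces a point satisfying (\ref{band}).
\end{proposition}
{\bf Proof}
Since $T(z^{(0)})\ge\beta e$, we have $e/\beta\le\Psi(z^{(0)})\le2e/\beta$. Assume that (\ref{contract}) holds for the indices before $j$, and write $z=z^{(j)}$ and $q=\Psi(z)$. Then
\[
qz\ge\omega_je,\qquad\mbox{where }\omega_j=0.6^j/2.
\]
With $D=\diag(z)$, we have
\begin{equation}\label{matrix}
-D\Psi'(z)D=E-P,\qquad P=\diag\big(z/T(z)^{[2]}\big)\,T'(z)D\ge0.
\end{equation}
By (\ref{T1}), $Pe\le z/T(z)=e-qz\le(1-\omega_j)e$. So $\Psi'(z)$ is nonsingular.

Put $q(t)=(1-t/2)q+\sum_{l=1}^h\xi_lt^l$. For $|t|<1$ we have $\re q(t)\ge0.4q$. So $\chi(t)=Q(q(t))$ is holomorphic in the unit disc and has positive real part, and $\chi(0)=z$. By (\ref{linear}),
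\[
\Psi(z_0+\cdots+z_ht^h)=q(t)+O(t^{h+1})=\Psi(\chi(t))+O(t^{h+1}).
\]
Since $\Psi$ is invertible near $z$, it follows that $z_l=[\chi]_l$ for $l\le h$. Carath\'eodory's inequality for functions with positive real part gives
\begin{equation}\label{cara}
|[\chi]_l|\le2z,\qquad l\ge1.
\end{equation}

Let $\tilde z=\chi(1/2)$. We have $0.7q\le q(1/2)\le0.8q$, and so $z\le\tilde z<T(\tilde z)$. By (\ref{cara}),
\[
|z^{(j+1)}-\tilde z|\le\eta\tilde z,\qquad \eta=2^{1-h}=2^{-j-6}.
\]
By (\ref{T1}), also $|T(z^{(j+1)})-T(\tilde z)|\le\eta T(\tilde z)$. Therefore
\[
|\Psi(z^{(j+1)})-q(1/2)|\le\frac{\eta}{1-\eta}\Big(\frac1{\tilde z}+\frac1{T(\tilde z)}\Big)\le\frac{3\eta}{z}\le\frac{3\eta}{\omega_j}\,q\le0.1q.
\]
This proves the bounds on $\Psi$ in (\ref{contract}). Lemma \ref{lem:inverse} then gives $z^{(j+1)}\ge z^{(j)}$.

Finally, by (\ref{T2}),
\[
0<T(z)-z=qzT(z)\le0.9^j\,(2R^2/\beta)\,e.
\]
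The right hand side is less than $\beta e$ for some $j\le19\ln(2R/\beta)$. \qed

For the linear systems we use the following consequence of \cite[Theorem 2]{AJSS}.

\begin{lemma}\label{lem:solver}
Let $P\ge0$ with $\|P\|_\infty\le1-\omega$, where $\omega>0$, and let $E-P$ have $N'$ nonzero entries. Given $u$ and $\eta\in(0,1)$, a randomized algorithm finds, with probability at least $1/2$, a vector $w$ with $\|(E-P)w-u\|_2\le\eta\|u\|_2$. It uses $(N')^{1+o(1)}\log^{O(1)}(2/(\omega\eta))$ operations.
\end{lemma}

\begin{theorem}\label{th:alg2}
Let $\cal A$ be a Z-tensor and let (\ref{tcp}) be feasible. Then the iterates of Algorithm 2 increase monotonically from zero, stay below $y^*$, and end at an $\varepsilon$-least solution. The method visits $r\le\min\{\|x^*\|_0,\nu+1\}$ index sets. On each of them it uses at most $19\Lambda$ matrices and $O(\Lambda^2)$ linear systems, with an absolute constant. It can be implemented with an expected number of
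\[
r\,(mN)^{1+o(1)}\log^{O(1)}(2R/\varepsilon)
\]
operations.
\end{theorem}
{\bf Proof}
All statements but the last follow from Propositions \ref{prop:outer} and \ref{prop:inner}. The matrix in (\ref{matrix}) has $O(mN)$ nonzero entries and is formed in $O(mN)$ operations. Each right hand side in (\ref{linear}) costs $O(mNh^2)$ operations, where $h=O(\Lambda)$.

Multiplied by $-D$, system (\ref{linear}) has the matrix $E-P$ and the unknown $D^{-1}z_l$. Applying (\ref{cara}) with $\xi_l=\cdots=\xi_h=0$ shows that its exact solution has maximum norm at most $2$. So its right hand side has Euclidean norm at most $4\sqrt n$. A residual of norm at most $\omega_j/(10h)$ in the scaled system is sufficient. We therefore use Lemma \ref{lem:solver} with $\omega=\omega_j$ and $\eta=\omega_j/(40h\sqrt n)$, check the residual, and repeat on failure. Since $\log(1/\omega_j)=O(\Lambda)$ and $r\le n$, the bound follows. \qed

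\noindent{\bf Remark 3.}
For a strictly diagonally dominant tensor, which covers all test problems of \cite{LCG}, one can take $v=e$ in Algorithm 1. For any other strong M-tensor, one run of Algorithm 2 with $b=e$ and $\varepsilon=1/2$ gives a $v$ with $e/2<g(v)<e$. A single factorization of $g'(v)$ then solves the equation for every $b>0$, at the rate of Theorem \ref{th:rate} with $\kappa\le2\max_i b_i/\min_i b_i$.

\section{A Lower Bound}\label{sec:lower}

For fixed $m$ and $\nu\le N^a$, the bound in Theorem \ref{th:alg2} is $N^{1+a+o(1)}\log^{O(1)}(2R/\varepsilon)$. In the experiments of \cite{LCG} the index set changes only a few times, which might suggest that the factor $r$ can be removed. We show that it cannot.

SETH \cite{IP} states that for every $\delta>0$ there is a $k$ such that $k$-SAT in $n$ variables has no randomized algorithm with running time $O(2^{(1-\delta)n})$. We use it only through the following result of Williams \cite{Will}.

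\begin{lemma}\label{lem:ov}
Assume SETH. For every $\delta>0$ there is a $C$ such that no randomized algorithm decides in time $O(M^{2-\delta})$ whether two given sets ${\cal U},{\cal V}$, each consisting of $M$ binary vectors of length $\lfloor C\log_2M\rfloor$, contain an orthogonal pair $u\in{\cal U}$, $v\in{\cal V}$.
\end{lemma}

\begin{theorem}\label{th:lower}
Assume SETH, and let $0<\delta<a\le1$. Consider third order problems with $\nu\le N^a$ and $R\le2$, whose data and tolerance $\varepsilon$ are rational numbers with $O(\log N)$ bits. No randomized algorithm with running time $N^{1+a-\delta}\log^{O(1)}(1/\varepsilon)$ can perform either of the following tasks.
\begin{itemize}
\item[(i)] Given a strong M-tensor with unit diagonal and ${\cal A}e^2\ge e/4$, find a vector within distance $1/5$ of an $\varepsilon$-least solution in the maximum norm.
\item[(ii)] Given a feasible problem with a possibly singular M-tensor, find any $x\ge0$ with $F(x)\ge-\varepsilon e$.
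\end{itemize}
\end{theorem}
{\bf Proof}
We build a chain of switches in which the $t$th switch is forced on if the earlier ones are on and the $t$th vector has no orthogonal partner. All the tests use one shared circuit.

\emph{The parameters.}
Take $C$ from Lemma \ref{lem:ov} for the exponent $2-\delta/3$. Fix $K=2^h\ge\max\{2,4C/\delta\}$, and split the coordinates into $K$ blocks of almost equal length. A block carries at most $2M^{\delta/4}$ binary patterns. Cover $\cal U$ by $O(M^{1-a})$ groups of $S=\lfloor M^a/2\rfloor$ vectors. We construct one TCP for each group $u^1,\ldots,u^S$.

Let $n_t$ be the number of $v\in{\cal V}$ that are orthogonal to $u^t$. For a block $l$ and a pattern $\pi$, let $o_{l\pi}(t)$ be $1$ if block $l$ of $u^t$ is orthogonal to $\pi$, and $0$ otherwise. For $\sigma=\pm1$, put
\[
\rho_{l\pi\sigma}(0)=0,\qquad \rho_{l\pi\sigma}(t)=\Big(\frac{3t+\sigma o_{l\pi}(t)}{4M}\Big)^K,\quad t\in[S].
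\]
These numbers increase with $t$, and they lie in $[(4M)^{-K},1]$ for $t\ge1$. Let
\[
\Gamma=\frac1{16KM(4M)^K},\qquad \theta_t=\Gamma\Big(M(3t)^K-\frac12\Big),\qquad \varepsilon=\Gamma^3.
\]

\emph{The circuit.}
We describe the problem in the variables $y=x^{[2]}$. There are a variable $w$, switches $z_0,\ldots,z_S$, and the following circuit variables, each with a defining expression.
\begin{itemize}
\item For each triple $(l,\pi,\sigma)$ there is a register with the expression
\[
\frac12\sum_{t=1}^S\big(\rho_{l\pi\sigma}(t)-\rho_{l\pi\sigma}(t-1)\big)z_{t-1}.
\]
\item For each $v\in{\cal V}$, with blocks $v_1,\ldots,v_K$, and each choice of signs with $\sigma_1\cdots\sigma_K=-1$, there is a complete binary tree whose leaves are the registers $(l,v_l,\sigma_l)$. An inner node with children $y'$ and $y''$ has the expression $\frac12\sqrt{y'y''}$.
\item The output $\Phi$ has as its expression one half of the average of all the roots.
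\end{itemize}
The circuit has $h+2$ levels, and all expressions are nondecreasing and homogeneous of degree one.

For $t\in[S]$, let state $t$ be the assignment in which $z_0=\cdots=z_{t-1}=1/4$, the other switches are zero, and every circuit variable equals its expression. In state $t$, a register equals $\rho_{l\pi\sigma}(t)/8$ and a root equals
\[
\frac1{8K(4M)^K}\prod_{l=1}^K\big(3t+\sigma_lo_{lv_l}(t)\big).
\]
Averaging the product over the signs with $\sigma_1\cdots\sigma_K=-1$ leaves $(3t)^K-\prod_lo_{lv_l}(t)$. Hence the output in state $t$ is
\begin{equation}\label{output}
\phi_t=\Gamma\big(M(3t)^K-n_t\big)=\theta_t+\Gamma\Big(\frac12-n_t\Big).
\end{equation}
All circuit variables in state $t$ lie in $[\Gamma,1/8]$.

\emph{The tensor.}
Define a map $G$ with one component for each variable. For a circuit variable, the component is the variable minus its expression. The other components are
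\[
G_w=w-1,\qquad G_{z_0}=z_0-\frac14,\qquad
G_{z_t}=z_t-\frac12\sqrt{z_tw}-\frac{\Gamma}{32}(\Phi-\theta_t),\quad t\in[S].
\]
Put $F=G-\varepsilon e$. In the variables $x$, we have $F(x)={\cal A}x^2-b$ for a Z-tensor with unit diagonal and ${\cal A}e^2\ge e/4$. So $\cal A$ is a strong M-tensor. Only the $S$ rows of $z_1,\ldots,z_S$ have $b_i<\varepsilon$. Moreover, $M\le N=O(M^{1+\delta/4})$, and all numbers have $O(\log M)$ bits. The point with $w=1+\varepsilon$ and all other variables equal to one is feasible, so $R\le2$.

\emph{Claim 1.} Let $y\ge0$ and $G(y)\ge0$. If $z_0,\ldots,z_{t-1}\ge1/4$ and $n_t=0$, then $z_t\ge1/4$.

Indeed, every circuit variable is at least its value in state $t$. By (\ref{output}), $\Phi>\theta_t$. Then $G_{z_t}\ge0$ forces $z_t>\frac12\sqrt{z_tw}$, and so $z_t>w/4\ge1/4$.

\emph{Claim 2.} If $n_t\ge1$ for some $t$, then there is a $y$ with $0\le y\le2e$, $G(y)\ge\varepsilon e$ and $z_S=0$.

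Take $w=1+\varepsilon$, $z_s=(1+\Gamma)/4$ for $s<t$, and $z_s=0$ for $s\ge t$. Let each circuit variable equal its expression plus $\varepsilon$. The number $\varepsilon$ is at most $\Gamma^2$ times the value of any circuit variable in state $t$. By induction on the level, a variable on level $i$ exceeds that value by a factor of at most $1+\Gamma+i\Gamma^2\le1+2\Gamma$. Hence $\Phi\le\phi_t+\Gamma/4\le\theta_t-\Gamma/4$. Since $\theta_s$ increases with $s$ and $\Gamma\le1/512$,
\[
G_{z_s}\ge\frac{\Gamma^2}{128}\ge\varepsilon\quad(s\ge t),\qquad
G_{z_s}\ge\frac{\Gamma-\varepsilon}8-\frac\Gamma{32}\ge\varepsilon\quad(1\le s<t).
\]
The second estimate uses $\sqrt{(1+\Gamma)(1+\varepsilon)}\le1+(\Gamma+\varepsilon)/2$ and $\Phi\le1$. The remaining components are at least $\varepsilon$ by construction. This proves the claim.

\emph{The two tasks.}
An $\varepsilon$-least solution satisfies $G\ge0$ and lies below every point with $G\ge\varepsilon e$. By Claim 1, it has $\sqrt{z_S}\ge1/2$ if all $n_t$ vanish. By Claim 2, it has $\sqrt{z_S}=0$ otherwise. So task (i) decides whether some vector of the group has an orthogonal partner.

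For task (ii), add one variable whose component of $G$ is $1/8-z_S$. Adding any positive multiple of $\cal I$ to the new tensor gives a strong M-tensor, as one sees by taking the new variable large and the others equal to one. So the new tensor is an M-tensor, and $\nu=S+1\le N^a$ for large $M$. If some $n_t\ge1$, then the problem is feasible with $R\le2$, by Claim 2. Any answer to task (ii) satisfies $G\ge0$, and hence $z_0\ge1/4$ and $z_S\le1/8$. By Claim 1, the first $t$ with $z_t<1/4$ has $n_t\ge1$. We run the algorithm for its allotted time and test this $u^t$ against $\cal V$ directly. This again decides whether some vector of the group has an orthogonal partner.

Each instance is built in time $M^{1+\delta/4}\log^{O(1)}M$. Repeating each run $O(\log M)$ times makes all the decisions correct with high probability. The total time is
\[
M^{1-a}\,M^{(1+\delta/4)(1+a-\delta)}\log^{O(1)}M\le M^{2-\delta/2}\log^{O(1)}M,
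\]
which contradicts Lemma \ref{lem:ov}. \qed

\noindent{\bf Remark 4.}
Theorem \ref{th:alg2} counts operations on real numbers. The reduction above uses only numbers with $O(\log M)$ bits, so Theorem \ref{th:lower} also holds for that operation count if the conclusion of Lemma \ref{lem:ov} is assumed for it.

For strong M-tensors, the lower bound concerns the least solution. By Lemma \ref{lem:compare}, this is the solution that the methods of \cite{LCG} approach from zero. We do not know whether some other solution of an M-TCP can always be found in almost linear time.

\end{document}
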